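# Facets and limits of longest path separation for the capacitated dispersion problem on a line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of the capacitated dispersion problem have been strengthened with exponential families of inequalities that are separated by longest paths in acyclic graphs. We show that this approach cannot efficiently reach the convex hull, even for $n$ equally spaced points on a line with unit capacities and demand at most $n/200$. For the Kuby, edge, and telescopic formulations, exact separation by $r$ adaptive longest path computations, each with at most $N$ arcs whose lengths are affine in the point to be separated, requires $r\log^2N=\Omega(n)$. Moreover, every vector of positive integers with at most $n/2100$ binary digits in total is proportional to part of a facet normal. Three telescopic variables are enough for both phenomena. When the demand constraint is dropped, three is best possible: for two variables we give a complete description, which is separated by two longest path computations.

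**KEYWORDS**

dispersion problem, facets, lower bounds, polyhedral combinatorics, separation, telescopic sums, universality

## 1 | INTRODUCTION

In a max-min dispersion problem, one chooses sites from a finite list so that the two closest chosen sites are as far apart as possible. In the capacitated dispersion problem (CDP), introduced in [17], every site has a capacity and the chosen sites must jointly cover a demand. The problem is $\mathcal{NP}$-hard in general, but it is polynomially solvable on a line [17, 19] and on a tree [6].

Several integer formulations are available. A big-M model for the version with unit capacities was given in [11], and a model with one variable per distance value, together with clique inequalities, in [18]. A model for the CDP with one variable per pair of sites appeared in [15]. Landete, Peiró, and Yaman [12] compared three such models, called the Kuby, edge, and telescopic formulations. They derived two exponential families of valid inequalities and separated them by longest paths in acyclic graphs. These families have the form of the star or mixing inequalities of [1, 8], which describe the convex hull of the basic mixing set.

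It is natural to ask whether further families of this kind could describe the convex hull of the CDP, at least where the problem is easy. Collinear instances are the obvious candidate. Hardness of optimization gives no obstruction there, and for any fixed minimum distance the hull is given by interval constraints when capacities are equal.

In this work, we show that the answer is negative already for $n$ equally spaced points with unit capacities. For $n\ge 4200$, demand at most $n/200$, and each of the three formulations, we prove the following.

- Exact separation over the hull by $r$ adaptive longest path computations, each with at most $N$ arcs of affine length, requires $r\log^2N=\Omega(n)$. A bounded number of computations therefore needs graphs with $2^{\Omega(\sqrt n)}$ arcs. No complexity assumption is used (Proposition 7).
- Every positive integer vector with at most $n/2100$ binary digits occurs, up to scaling, among the node coefficients of a facet (Proposition 6).

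Both results also hold for the projection onto the node variables and three telescopic variables. Without the demand constraint, both fail for two telescopic variables on every collinear instance (Proposition 3). We also show that, as $n$ varies, every rational polytope is a section of these hulls and that membership is P-complete (Corollary 2). We are not aware of an earlier lower bound on the facet structure or the separation problem of collinear dispersion.

Universality theorems are known for two-commodity flows [10], traveling salesman polytopes [4], three-way transportation polytopes [5], and local marginal polytopes [16]. The closest to ours is [10], from which we take the idea of encoding a linear system by two flows that share capacities. The difficulty here is that there is no network to design: the instance is fixed, and the whole system must be encoded in the point to be separated. Our separation bound uses the argument of [9] for parametric paths, in the manner of the lower bounds of [14]. The description for two variables is related to that of sums of two L-convex sets in [13].

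We first fix notation and collect two tools (Section 2). We then study the hulls with two and with three telescopic variables (Section 3) and derive the lower bounds (Section 4). Section 5 discusses their scope.

## 2 | GENERAL RESULTS

Let $V=\{1,\dots,n\}$, let $d_{ij}$ be the distances, and let $D_1<\dots<D_K$ be their distinct values. We write $z(U)=\sum_{i\in U}z_i$. Throughout, capacities are equal to one and the demand $B$ is a nonnegative integer, so the feasible selections are
$$X=\{x\in\{0,1\}^n: x(V)\ge B\}.$$
The value $B=0$ means that the demand constraint is dropped. Inequalities that are valid in this case are valid for all capacities and demands.

Let $\delta(x)$ be the smallest distance between two open nodes of $x$, with $\delta(x)=D_K$ if fewer than two are open. The feasible sets studied in [12] are as follows.

- The Kuby set is $X_K=\{(m,x):x\in X,\ m\le\delta(x)\}$.
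- The edge set $X_E$ consists of all $(m,x,y)$ with $x\in X$, $y$ binary, and, for all $i<j$,
$$x_i+x_j\le 1+y_{ij},\qquad m\le d_{ij}+(D_K-d_{ij})(1-y_{ij}).$$
- The telescopic set $X_T$ consists of all $(m,x,u)$ with $x\in X$, $u$ binary, $u_1\le\dots\le u_{K-1}$, $x_i+x_j\le 1+u_k$ whenever $d_{ij}=D_k<D_K$, and
$$m\le D_K-\sum_{k=1}^{K-1}(D_{k+1}-D_k)u_k.\tag{1}$$

Both $X_E$ and $X_T$ project onto $X_K$. Each $x\in X$ has a *canonical lift* to the three sets: set $m=\delta(x)$, set $y_{ij}=1$ exactly when $d_{ij}\ge\delta(x)$, and set $u_k=1$ exactly when $D_k\ge\delta(x)$.

For $J\subseteq\{1,\dots,K-1\}$, let $P(J)$ be the projection of $\operatorname{conv}X_T$ onto $(x,u_J)$. This is the polytope defined by all valid inequalities that involve only these variables.

An instance is *ordered* if $d_{i'j'}\le d_{ij}$ whenever $i\le i'<j'\le j$. Points on a line, numbered from left to right, form an ordered instance. An interval $[i,j]\subseteq V$ is a *$k$-window* if $i=j$ or $d_{ij}\le D_k$, and the $0$-windows are the singletons. Let
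$$S_k=\{z\ge 0: z(W)\le 1\text{ for all $k$-windows }W\}.$$
The next statement is a direct application of disjunctive programming [2].

**Proposition 1.** *Consider an ordered instance, and put $u_0=0$ and $u_K=1$. Then $(m,x,u)\in\operatorname{conv}X_T$ if and only if (1) holds and $x=z^0+\dots+z^{K-1}$, where for every $k$ and every $k$-window $W$,*
$$z^k\ge0,\qquad z^k(W)\le u_{k+1}-u_k,\qquad z^k(V)\ge B(u_{k+1}-u_k).$$

*Proof.* The binary vector $u$ with exactly $k$ leading zeros is compatible with $x\in X$ if and only if $x\in S_k$. In a convex combination, the points with this vector $u$ have total weight $u_{k+1}-u_k$. Grouping them gives $z^k$.

Conversely, the constraints of $S_k\cap\{z:z(V)\ge B\}$ have consecutive ones, so this polytope is integral. Hence each $z^k$ is a nonnegative combination of points of $X\cap S_k$ with total weight $u_{k+1}-u_k$. ∎

Separation over $\operatorname{conv}X_T$ and $\operatorname{conv}X_K$ is therefore polynomial for ordered instances, by linear programming. We now make precise what it means to separate by longest paths.

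**Definition 1.** A *path routine* with $r$ rounds and size $N\ge2$ for a polyhedron $P$ processes a point $p$ as follows.

- In each round, it builds an acyclic graph with a source, a sink, and at most $N$ arcs, and it assigns an affine function to each arc. It receives a longest source–sink path for the lengths obtained by evaluating these functions at $p$.
- The graph and the functions may depend in any way on $P$ and on the paths received earlier, but not otherwise on $p$.
- After $r$ rounds, it returns an inequality that is valid for $P$ and is determined by the paths received. If $p\notin P$, then $p$ must violate this inequality, however ties between paths were broken.

The procedures of [12] are path routines for the relaxations defined by their families. The definition allows much more, since no work other than the path computations is counted. Also, a chain of pairs of parallel arcs performs $N/2$ comparisons in one round, so a routine may sort or threshold the coordinates of $p$ before building its graph.

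Our second tool adapts the bound of [9] to quadratic lengths.

**Proposition 2.** *Suppose that an acyclic graph has at most $N\ge 2$ arcs, whose lengths are polynomials of degree at most two in $s\in[0,1]$. There is a list of at most*
$$\Phi(N)=(N+1)^{6(1+\lceil\log_2N\rceil)}$$
*source–sink paths that contains a longest one for every $s$.*

*Proof.* We may assume that every node lies on a source–sink path, so there are at most $N+1$ nodes. We claim that $[0,1]$ can be covered by at most $(N+1)^{6(1+h)}$ intervals with the following property. On each interval, for each pair of nodes joined by a path with at most $2^h$ arcs, one fixed such path is longest throughout. Empty paths are allowed.

Two distinct quadratics agree in at most two points. Hence, given $c$ quadratics, any interval can be cut into at most $c^2$ subintervals on each of which one fixed ordering of them is nondecreasing. Applying this to the arcs proves the claim for $h=0$.

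On an interval of stage $h$, a longest path with at most $2^{h+1}$ arcs between two nodes can be obtained by concatenating two of the fixed paths. Over all pairs of nodes there are at most $(N+1)^3$ such concatenations, so $(N+1)^6$ subintervals suffice for stage $h+1$. Finally, take $h=\lceil\log_2N\rceil$. ∎

## 3 | CONVEX HULLS AND VALID INEQUALITIES

### 3.1 | Two telescopic variables

Consider an ordered instance with $B=0$, and fix $1\le k\le l<K$. Write $\sigma=u_l-u_k$ and $\rho=1-u_l$. For a vector $z\ge0$, let $G(z)$ be the directed graph on $\{0,\dots,n\}$ with the following arcs.

| Type | Arc | Present for | Length |
|---|---|---|---|
| (a) | $(i-1,j)$ | each $l$-window $[i,j]$ | $-\rho$ |
| (b) | $(j,i-1)$ | each $k$-window $[i,j]$ | $z([i,j])-\sigma$ |
| (c) | $(i-1,i)$ | each $i\in V$ | $-z_i$ |
| (d) | $(i,i-1)$ | each $i\in V$ | $0$ |

Take a closed walk with $\nu_a$ arcs of type (a) and $\nu_b$ arcs of type (b). Its length has the form $\sum_i\pi_iz_i-\nu_a\rho-\nu_b\sigma$, where the $\pi_i$ are integers not exceeding $\nu_b$. For $U\subseteq\{i:\pi_i>0\}$, consider the inequality
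$$\sum_{i\in U}\pi_i(x_i-u_k)\le\nu_a(1-u_l)+\nu_b(u_l-u_k).\tag{2}$$

**Proposition 3.** *For an ordered instance with $B=0$, all inequalities (2) are valid. The polytope $P(\{k,l\})$ is described by $x\ge0$, $0\le u_k\le u_l\le1$, and the inequalities (2) for simple cycles. In this description, the coefficients of $x$ are integers of absolute value at most $n$.*

*Proof.* Assume that $x\ge0$ and $0\le u_k\le u_l\le1$. Grouping points by the value of $(u_k,u_l)$, as in Proposition 1, shows that membership in $P(\{k,l\})$ is equivalent to
$$x\in u_k[0,1]^n+\sigma S_k+\rho S_l.$$
The set $\sigma S_k+\rho S_l$ is closed under decreasing coordinates within the nonnegative orthant. So membership is also equivalent to $z\in\sigma S_k+\rho S_l$, where $z_i=\max\{0,x_i-u_k\}$.

For any $z\ge0$, write $z=z'+z''$ and $z''_i=F_i-F_{i-1}$. The conditions $z'\in\sigma S_k$ and $z''\in\rho S_l$ say exactly that $F_g-F_h$ is at least the length of $(g,h)$, for every arc of $G(z)$. Indeed, types (a) and (b) are the window constraints, and types (c) and (d) are $z'\ge0$ and $z''\ge0$. Such an $F$ exists if and only if $G(z)$ has no cycle of positive length.

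If the point belongs to $P(\{k,l\})$, set the coordinates of $z$ outside $U$ to zero. The resulting vector is still in $\sigma S_k+\rho S_l$, so $\sum_{i\in U}\pi_iz_i\le\nu_a\rho+\nu_b\sigma$. This implies (2).

If the point does not belong to $P(\{k,l\})$, then $G(z)$ has a simple cycle of positive length, and (2) is violated for $U=\{i:\pi_i>0,\ z_i>0\}$. A simple cycle has at most $n+1$ arcs and at least one of them points forward, so $\pi_i\le\nu_b\le n$. ∎

**Example 1.** One arc of type (a) and one of type (b) on the same $k$-window give $x(U)\le1+(|U|-1)u_k$, the clique inequality of [18]. For four points with $d_{ij}=|i-j|$ and $(k,l)=(1,2)$, the cycle $0\to3\to1\to4\to2\to0$ gives
$$x_1+2x_2+2x_3+x_4\le2+3u_1+u_2.$$

**Separation:** The polytope in Proposition 3 has a path routine with two rounds and size $O(n^4)$. The first round compares each $x_i$ with $u_k$, after which each $z_i$ is a known affine function. For the second round, we unroll $G(z)$ into $n+2$ layers, once for each starting node, so that source–sink paths correspond to closed walks with at most $n+1$ arcs. We also add one source–sink arc for each of the constraints $x\ge0$ and $0\le u_k\le u_l\le1$, with its violation as length. If the point is outside the polytope, every longest path has positive length and identifies a violated inequality.

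### 3.2 | Three telescopic variables

We now show that three distance thresholds can encode an arbitrary linear system.

A *basic system* has variables $\alpha_1,\dots,\alpha_R\in[0,1]$. With the notation $\alpha^1_i=\alpha_i$ and $\alpha_i^2=1-\alpha_i$, each of its constraints has the form
$$\sum_{i\in S}\alpha_i^\tau\le b,\tag{3}$$
where $S\neq\emptyset$, $\tau\in\{1,2\}$, and $0\le b\le|S|$. We call $\tau$ the *type* of the constraint and $[\min S,\max S]$ its *span*. The system has *width at most $w$* if every index lies in at most $w$ spans of each type.

**Remark 1.** Consider inequalities over $[0,1]$-variables with integer coefficients of absolute value at most $\Delta$, each of them nonconstant and satisfiable on its own. Replace each variable by $2\Delta$ consecutive variables in which neighbors sum to one. Each such equation is one constraint of each type. This provides $\Delta$ copies of the variable and $\Delta$ copies of its complement, so every original inequality becomes a constraint of type 1, whose right-hand side may be capped at $|S|$. The number of variables is multiplied by $2\Delta$. If each original variable lay in the spans of at most $w$ inequalities, the basic system has width at most $w+2$.

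Fix a basic system of width at most $w\ge1$, and define
$$T=7(2w+4),\qquad (t_1,t_2,t_3)=(4,\,7,\,T-1),\qquad(\mu_1,\mu_2,\mu_3)=(3R+3,\,1,\,2wR).$$
A vector $z\ge0$ is *$(t,\mu)$-spaced* if $z(W)\le\mu$ for every set $W$ of at most $t$ consecutive nodes. We construct a vector of *loads* that is a sum of three $(t_k,\mu_k)$-spaced vectors exactly when the system is solvable. The line is folded into a grid with rows of length $T$. The second summand will carry the variables along the rows, the third will check the constraints along the columns, and the first will absorb the remainder.

*The grid.* For $1\le h\le3R$, $0\le j\le2w+2$, and $0\le o\le3$, let
$$\langle h,j,o\rangle=1+T(h-1)+7j+o$$
be the node in *row* $h$ and *column* $j$ with *offset* $o$. The four nodes with the same $h$ and $j$ form a *cell*. Cells in columns $1,\dots,2w$ are *inner*. Nodes in different cells differ by at least 4, nodes in different rows differ by at least 11, and each row lies within $t_3$ consecutive nodes.

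Variable $i$ owns the *entry row* $3i-2$, the *main row* $3i-1$, and the *exit row* $3i$. Since spans are intervals, we can assign the constraints of type 1 to columns $1,\dots,w$ and those of type 2 to columns $w+1,\dots,2w$ so that the spans within each column are disjoint. The following nodes are *active*.

| Row of variable $i$ | Column $j$ | Active offsets |
|---|---|---|
| entry | inner | 3; also 0, unless a span in column $j$ starts at $i$; also 2, if $i\in S$ for a constraint of type 1 in column $j$ |
| main | inner | 0, 1, 2, 3 |
| main | $0$ or $2w+1$ | 1, 2 |
| main | $2w+2$ | 1 |
| exit | inner | 0; also 3, unless a span in column $j$ ends at $i$; also 1, if $i\in S$ for a constraint of type 2 in column $j$ |

We call $v_i=\langle3i-1,2w+2,1\rangle$ the *input node* of variable $i$. For a constraint (3) in column $j$, the nodes $\langle3i-1,j,\tau\rangle$ with $i\in S$ are its *bottlenecks*.

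*The loads.* For $\xi\in\mathbb R^R$, the vector $\ell_\xi$ is zero on inactive nodes and is defined on active nodes as follows.

- Node $v_i$ has load $\mu_1+\xi_i$.
- Each active node in column $0$ or $2w+1$ has load $(\mu_1+1)/2$.
- Each inner cell has total load $\mu_1+1+R=4(R+1)$. If it contains a bottleneck of (3), that node receives $(R+b)/|S|$. The rest is divided equally among the other active nodes of the cell.

Since $1\le(R+b)/|S|\le R+1$, every active node of an inner cell that is not a bottleneck has load at least $R+1$.

**Example 2.** For the constraint $\alpha_1+\alpha_2\le b$, the active offsets of its column in rows $1,\dots,6$ are
$$\{2,3\},\quad\{0,1,2,3\},\quad\{0,3\},\quad\{0,2,3\},\quad\{0,1,2,3\},\quad\{0\}.$$
Choose one of these nodes in each row. The choices are at least $T-1$ apart exactly when the offset drops by at most one per row. Every such sequence, for instance $(2,1,0,0,0,0)$ or $(3,3,3,2,1,0)$, visits a bottleneck.

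**Proposition 4.** *If $\ell_\xi=z^1+z^2+z^3$, where each $z^k$ is $(t_k,\mu_k)$-spaced, then the basic system has a solution $\alpha\ge\xi$. The converse holds when $\xi\ge0$.*

*Proof.* Suppose that the decomposition exists. On each cell, $z^1$ has mass at most $\mu_1$ and $z^2$ has mass at most 1. So $z^3$ has mass at least $R$ on each inner cell, while its mass on a row is at most $2wR$. It follows that
$$z^1(C)=\mu_1,\qquad z^2(C)=1,\qquad z^3(C)=R\qquad\text{for every inner cell }C,\tag{4}$$
and that $z^3$ vanishes elsewhere. In a main row, $z^2$ therefore has mass 1 in each of the columns $0$ and $2w+1$, and $z^2(v_i)\ge\xi_i$.

Consider the main row of variable $i$. Let $A_j(o)$ be the mass of $z^2$ in column $j$ at offsets at most $o$. For $o\le2$ and $j\le2w+1$, the interval from offset $o+1$ of column $j$ to offset $o$ of column $j+1$ has seven nodes. Hence $1-A_j(o)+A_{j+1}(o)\le1$, so $A_j(o)$ is nonincreasing in $j$. As $A_0(0)=0$ and $A_{2w+1}(2)=1$, the vector $z^2$ uses only offsets 1 and 2 in this row.

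Put $\alpha_i=A_w(1)$. Then $\alpha_i\ge A_{2w+2}(1)\ge\xi_i$. The mass at offset 1 is at least $\alpha_i$ in columns $1,\dots,w$, and the mass at offset 2 is at least $1-\alpha_i$ in columns $w+1,\dots,2w$. Thus, at every bottleneck of (3),
$$z^3\langle3i-1,j,\tau\rangle\le\frac{R+b}{|S|}-\alpha_i^\tau.\tag{5}$$

Next, fix a constraint (3) in column $j$. Let $H_h$ be the mass of $z^3$ at offsets 2 and 3 in row $h$ of this column. For $o\in\{0,1\}$, the interval from $\langle h,j,o+2\rangle$ to $\langle h+1,j,o\rangle$ has $T-1$ nodes and contains $2w-1$ whole inner cells of other columns. By (4), its part in column $j$ has mass at most $R$. The cases $o=1$ and $o=0$ give, respectively,
$$H_h-H_{h+1}\le z^3\langle h,j,2\rangle\qquad\text{and}\qquad H_h-H_{h+1}\le z^3\langle h+1,j,1\rangle.$$
So $H$ can decrease only when both of these nodes are active. By the table, within the rows of the span this happens only for $i\in S$: from the entry row to the main row if $\tau=1$, and from the main row to the exit row if $\tau=2$. In either case, one of the two nodes is the bottleneck of $i$.

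Now $H=R$ in the entry row of $\min S$, and $H=0$ in the exit row of $\max S$. Adding the decreases and using (5), we obtain
$$R\le\sum_{i\in S}\Big(\frac{R+b}{|S|}-\alpha_i^\tau\Big)=R+b-\sum_{i\in S}\alpha_i^\tau,$$
which is (3).

Conversely, let $\alpha\ge\xi\ge0$ solve the system. We first define $z^2$. In the main row of $i$, place $\alpha_i$ at offset 1 and $1-\alpha_i$ at offset 2 in columns $0,\dots,2w+1$, and place $\xi_i$ at $v_i$. In the inner cells of entry rows place 1 at offset 3, and in those of exit rows place 1 at offset 0. Seven consecutive nodes meet at most one row and contain each offset at most once, so $z^2$ is $(7,1)$-spaced.

To define $z^3$, consider a constraint (3) in column $j$. The right-hand sides of (5) are nonnegative and sum to at least $R$. Choose numbers $\beta_i\ge0$, $i\in S$, that do not exceed them and sum to $R$. Give weight $\beta_i$ to the following sequence of nodes of column $j$, one in each row of the span:

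- offset 3 in the rows of variables before $i$;
- offsets $\tau+1,\tau,\tau-1$ in the three rows of $i$;
- offset 0 in the rows of variables after $i$.

All these nodes are active, and the only bottleneck among them is that of $i$. In rows outside all spans of the column, give weight $R$ to offset 0.

Each of these pieces ends at offset at most 1. They can therefore be joined into sequences through all rows, of total weight $R$, whose offsets drop by at most one per row. Successive nodes of such a sequence differ by at least $T-1$. Summing over the $2w$ inner columns gives a $(T-1,2wR)$-spaced vector $z^3$.

Finally, let $z^1=\ell_\xi-z^2-z^3$. It is nonnegative at the bottlenecks by the choice of $\beta$. At the other active nodes of inner cells, the load is at least $R+1\ge z^2+z^3$. At the remaining active nodes, the load is at least $1\ge z^2$ and $z^3=0$. Every cell has $z^1$-mass $\mu_1$ or 0, and four consecutive nodes meet at most one cell. So $z^1$ is $(4,\mu_1)$-spaced. ∎

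We now transfer this construction to the three formulations. Let $n\ge(3R+6)T$ and $0\le B\le3R$. Let $d_{ij}=\varphi(|i-j|)$, where $\varphi$ is nondecreasing and
$$\varphi(t_k-1)<\varphi(t_k),\qquad k=1,2,3.\tag{6}$$
The identity function gives equally spaced points. Let $J^*$ be the set of indices of the three distances $\varphi(t_k-1)$.

Put $M=\mu_1+\mu_2+\mu_3$ and $\lambda_k=\mu_k/M$. Beyond the grid, take three *anchor pairs* $q_k=(3R+2k-1)T$ and $q_k'=q_k+t_k$. Each pair is at least $T$ positions away from the other pairs and from the grid. Define a point $p(\xi)$ by
$$x=\ell_\xi/M\ \text{ on the grid},\qquad x_{q_k}=1,\qquad x_{q_k'}=\lambda_1+\dots+\lambda_k,$$
with $x=0$ elsewhere, and by
$$m=\sum_{k=1}^3\lambda_k\varphi(t_k),\qquad y_{ij}=\sum_{k:\,\varphi(t_k)\le d_{ij}}\lambda_k,\qquad u_l=\sum_{k:\,\varphi(t_k)\le D_l}\lambda_k.$$
In each space we keep only the relevant coordinates. Only the coordinates $x_{v_i}=(\mu_1+\xi_i)/M$ depend on $\xi$.

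**Proposition 5.** *Under these assumptions, let $P$ be any of $\operatorname{conv}X_K$, $\operatorname{conv}X_E$, $\operatorname{conv}X_T$, and $P(J^*)$. If $p(\xi)\in P$, then the basic system has a solution $\alpha\ge\xi$. The converse holds when $\xi\ge0$.*

*Proof.* If $p(\xi)$ lies in one of the three hulls, then its $(m,x)$-part is the expectation of a random point $(\hat m,\hat x)\in X_K$. The anchor pairs give
$$\Pr[\delta(\hat x)\le\varphi(t_k)]\ge\lambda_1+\dots+\lambda_k,\qquad k=1,2,3.$$
Let $\delta'$ be $\delta(\hat x)$ rounded up to the nearest of $\varphi(t_1)<\varphi(t_2)<\varphi(t_3)$. Then
$$m\le\mathbb E\,\delta(\hat x)\le\mathbb E\,\delta'=\varphi(t_3)-\sum_{k=1}^2\big(\varphi(t_{k+1})-\varphi(t_k)\big)\Pr[\delta(\hat x)\le\varphi(t_k)]\le m.$$
Equality holds throughout. Hence the events $\mathcal E_k=\{\delta(\hat x)=\varphi(t_k)\}$ have probabilities $\lambda_k$. By (6), on $\mathcal E_k$ any two open nodes differ by at least $t_k$.

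If instead $p(\xi)\in P(J^*)$, its three telescopic coordinates are $(0,\lambda_1,\lambda_1+\lambda_2)$. The events that the corresponding random coordinates equal $(0,1,1)$, $(0,0,1)$, and $(0,0,0)$ then have the same probabilities and the same spacing property, and we call them $\mathcal E_1,\mathcal E_2,\mathcal E_3$.

In both cases, the vectors $z^k=M\,\mathbb E[\hat x\,\mathbf 1_{\mathcal E_k}]$, restricted to the grid, satisfy the hypothesis of Proposition 4.

For the converse, take the decomposition given by Proposition 4. By the consecutive ones property, $z^k/\mu_k$ is a convex combination of incidence vectors of sets of grid nodes that pairwise differ by at least $t_k$. By (4), each of these sets contains a node of every inner cell if $k\le2$, and a node of every row if $k=3$. So each has at least $3R\ge B$ nodes.

Add to each such set the nodes $q_1,q_2,q_3$ and the nodes $q'_l$ with $l\ge k$. The resulting selections are feasible and have dispersion exactly $\varphi(t_k)$. Averaging their canonical lifts, with total weight $\lambda_k$ for the $k$th family, gives $p(\xi)$. ∎

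## 4 | LOWER BOUNDS

Our two main consequences need only $w=8$, for which $(t_1,t_2,t_3)=(4,7,139)$. A *test instance* has $n\ge4200$ nodes, unit capacities, demand $0\le B\le n/200$, and distances $\varphi(|i-j|)$, where $\varphi$ is nondecreasing and satisfies (6) for these three thresholds. Two cases are of particular interest:

- equally spaced points, with $d_{ij}=|i-j|$;
- the metric in which $\varphi$ takes the values $3,4,5,6$ on $[1,3]$, $[4,6]$, $[7,138]$, and $[139,\infty)$, whose telescopic formulation has only three variables $u_k$.

Put $R=\lfloor n/420\rfloor-2$. Then $n\ge140(3R+6)$ and $B\le3R$. After padding with unconstrained variables, Proposition 5 applies to every basic system with at most $R$ variables and width at most 8. In Sections 4.1 and 4.2, $P$ denotes any of the four polyhedra of that proposition for a test instance.

### 4.1 | Facet coefficients

**Proposition 6.** *Let $a_1,\dots,a_s$ be positive integers with at most $n/2100$ binary digits in total. There are $s$ nodes such that every finite linear description of $P$ contains a facet-defining inequality whose coefficients on these nodes, in "$\le$" form, are a positive multiple of $(a_1,\dots,a_s)$.*

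*Proof.* Let $L$ be the total number of digits. Use variables $\alpha_{i,h}\in[0,1]$ for $0\le h\le\lfloor\log_2a_i\rfloor$, in lexicographic order. Impose $2\alpha_{i,h}\le\alpha_{i,h+1}$ whenever both variables exist, and
$$\sum_{(i,h):\ \text{digit $h$ of $a_i$ is }1}\alpha_{i,h}\le1.$$
For $\eta\ge0$, this system has a solution with $\alpha_{i,0}\ge\eta_i$ for all $i$ if and only if $a^\top\eta\le1$. Indeed, the constraints force $\alpha_{i,h}\ge2^h\eta_i$, and equality gives a solution when $a^\top\eta\le1$.

Remark 1 yields a basic system with $4L\le R$ variables and width at most 5. Let $\xi$ equal $\eta_i$ on one copy of each $\alpha_{i,0}$ and zero elsewhere. By Proposition 5, for $\eta\ge0$ we have $p(\xi)\in P$ if and only if $a^\top\eta\le1$.

Take a description of $P$ by inequalities, discard redundant ones until none is left, and substitute $p(\xi)$. Fix $\eta^*>0$ with $a^\top\eta^*=1$. Near $\eta^*$, the substituted system defines the half-space $a^\top\eta\le1$. Hence one of its inequalities is nonconstant in $\eta$ and tight at $\eta^*$, and it must be a positive multiple of $a^\top\eta\le1$. The original inequality thus has the required coefficients on the $s$ input nodes. It is irredundant and is strict at $p(0)\in P$, so it defines a facet. ∎

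Taking $a=(1,2^h)$ with $h=\Omega(n)$ gives facets in which two node coefficients have ratio $2^{\Omega(n)}$. In Proposition 3, the ratio of two nonzero node coefficients is at most $n$.

### 4.2 | Separation by longest paths

We use a small linear system that singles out exponentially many points of a parabola. It is based on the sawtooth expansion of the square function in [20], which was applied to integer programming formulations in [3].

**Proposition 7.** *Every path routine for $P$ with $r$ rounds and size $N$ satisfies $r\log^2N=\Omega(n)$, with an absolute implied constant.*

*Proof.* Let $\psi(s)=s(1-s)$ and $f(s)=2\min\{s,1-s\}$ on $[0,1]$. Direct calculation gives
$$4\psi(s)=f(s)+\psi(f(s)),\tag{7}$$
and $g+\psi(g)$ is strictly increasing for $g\in[0,1]$. Consider the $[0,1]$-variables $\bar g,g_0,\gamma_0,\dots,g_L,\gamma_L$, in this order, subject to $\bar g+g_0\le1$, $\gamma_L\le0$, and
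$$g_h\le2g_{h-1},\qquad g_h\le2-2g_{h-1},\qquad4\gamma_{h-1}\le g_h+\gamma_h,\qquad h=1,\dots,L.$$
We claim that, for $s\in[0,1]$, there is a solution with
$$g_0\ge s,\qquad\bar g\ge1-s,\qquad\gamma_0\ge\psi(s)\tag{8}$$
if and only if $2^Ls$ is an integer. The latter condition is equivalent to $f^L(s)\in\{0,1\}$, where $f^L$ is the $L$th iterate of $f$.

If $f^L(s)\in\{0,1\}$, take $\bar g=1-s$, $g_h=f^h(s)$, and $\gamma_h=\psi(g_h)$. This is a solution by (7).

Conversely, in any solution satisfying (8) we have $g_0=s$. Put $e_h=\psi(g_h)-\gamma_h$. Since $g_h\le f(g_{h-1})$, equation (7) gives $4e_{h-1}\ge e_h$, with strict inequality unless $g_h=f(g_{h-1})$. As $e_0\le0$ and $e_L=\psi(g_L)\ge0$, all $e_h$ vanish. Thus $g_L=f^L(s)$ and $\psi(g_L)=0$, which proves the claim.

Each variable lies in at most six spans, and the coefficients have absolute value at most 4. Remark 1 gives a basic system with $8(2L+3)$ variables and width at most 8. We may assume that $n$ is large, and choose $L=\Omega(n)$ with $8(2L+3)\le R$.

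Let $\xi(s)$ encode the three lower bounds (8), with all other entries zero, and let $p_s=p(\xi(s))$. The coordinates of $p_s$ are polynomials of degree at most two in $s$. By Proposition 5,
$$p_s\in P\iff2^Ls\in\mathbb Z,\qquad s\in[0,1].$$

Consider the $2^L$ points $p_s$ for which $s$ is an odd multiple of $2^{-L-1}$. None belongs to $P$, and no valid inequality cuts off two of them. To see this, note that the violation of a valid inequality at $p_s$ is a polynomial of degree at most two in $s$. If it were positive at two such values of $s$, it would also be nonpositive at 0, at 1, and at a multiple of $2^{-L}$ between them. It would then have two separate local maxima, which is impossible.

The routine must therefore return at least $2^L$ different inequalities on these points. On the other hand, in every graph that it builds, the arc lengths at $p_s$ have degree at most two in $s$. Break ties so that the path received always belongs to the list of Proposition 2 for that graph. Then at most $\Phi(N)^r$ sequences of paths occur, and each determines one inequality. Hence $2^L\le\Phi(N)^r$, that is, $L=O(r\log^2N)$. ∎

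**Corollary 1.** *Consider a test instance. Suppose that one of the three formulations is extended to a description of its convex hull by families of inequalities. Suppose also that each family corresponds to the source–sink paths of an acyclic graph with affine arc lengths, the length of a path being the violation of its inequality. Then these graphs have $2^{\Omega(\sqrt n)}$ arcs in total.*

*Proof.* Place the graphs in parallel and add one arc for each of the $O(n^2)$ original constraints. This gives a path routine with one round. ∎

### 4.3 | Sections and membership

If the third threshold is allowed to grow, the restriction on the width disappears.

**Corollary 2.** *Consider equally spaced points with unit capacities and $B=2$.*

*(i) Let $Q$ be a coordinate projection of a nonempty polytope $\{\alpha\in[0,1]^R:A\alpha\le b\}$ with integer data. For some $n$ polynomial in the encoding length of $(A,b)$, each of the three hulls has an intersection with an affine subspace that is affinely isomorphic to $Q$.*

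*(ii) Deciding whether a given rational point belongs to $\operatorname{conv}X_K$ is P-complete under logarithmic-space reductions. The same holds for $\operatorname{conv}X_T$.*

*Proof.* (i) Suppose that the entries of $A$ have at most $L$ binary digits, and discard zero rows. Introduce variables equal to $2^{-h}\alpha_i$, for $h\le L$, through successive halving equations. After division by $2^L$, each row of $A$ can be written with coefficients $0,\pm1$ in these variables.

For each coordinate $\alpha_i$ retained in $Q$, add a variable $\bar\alpha_i$ with $\alpha_i+\bar\alpha_i\le1$. Apply Remark 1 and Proposition 5, with lower bounds $\eta_i$ on $\alpha_i$ and $1-\eta_i$ on $\bar\alpha_i$. These bounds force $\alpha_i=\eta_i$, and they are nonnegative when $\eta\in Q$. The resulting injective affine image of $\eta$ therefore lies in the hull if and only if $\eta\in Q$.

(ii) Both problems are in P by Proposition 1. For hardness, we use the fact that evaluating a monotone Boolean circuit with gates of fan-in two is P-complete [7]. Take a $[0,1]$-variable for each input and each gate, and impose:

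- $\alpha_i\ge1$ for each true input $i$;
- $\alpha_g\ge\alpha_i$ and $\alpha_g\ge\alpha_j$ for each gate $g=i\vee j$;
- $\alpha_g\ge\alpha_i+\alpha_j-1$ for each gate $g=i\wedge j$;
- $\alpha_g\le0$ for the output gate $g$.

Every true gate is forced to 1, and the truth values satisfy the first three groups of constraints. So the system is solvable exactly when the output is false. Apply Remark 1 and give each constraint its own column. The coordinates of $p(0)$ have polynomially bounded numerators and denominators and are computable in logarithmic space. The result follows from Proposition 5, since P is closed under complementation. ∎

## 5 | CONCLUDING REMARKS

We have shown that inequalities separated by a few longest path computations in graphs of polynomial size cannot describe the convex hull of the Kuby, edge, or telescopic formulation, even for equally spaced points with unit capacities. For ordered instances without the demand constraint, the boundary is exact. With at most three distinct distances, the telescopic hull is given by (1) and Proposition 3. With four, it can have arbitrary facet coefficients and obeys the lower bound of Proposition 7. The difficulty comes from sharing one vector $x$ among the distance levels, since one copy of $x$ per level gives the compact ideal formulation of Proposition 1.

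The results have three limitations, each of which suggests a question. First, Proposition 7 concerns exact separation, and the points in its proof are exponentially close to the hull. It does not bear on the practical value of the inequalities in [12], and it leaves open how well one longest path computation can approximate the hull. Second, our construction uses solutions of dispersion $\varphi(4)$, so it does not cover the smaller sets obtained by fixing variables with a larger lower bound. Third, Proposition 3 is proved only without the demand constraint, and we do not know whether a similar description exists when that constraint is present.
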